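# An Exact Decomposition for Distributed Optimization Algorithms and the Limits of Decoupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed optimization, agents minimize the average of their local functions using local gradients and messages from neighbors. Van Scoy and Lessard showed that, on fixed networks, a linear time-invariant algorithm for this problem splits into an optimization method and a second-order consensus estimator. They gave a partial converse for quadratic test functions and suggested that the two components might be designed separately. We turn the decomposition into an equivalence on any class of balanced networks, including time-varying ones, and extend the converse to smooth nonconvex objectives. We then prove that separate design is impossible on directed networks: every such algorithm that works on all directed tori diverges, on a family of tori, at every stepsize above a constant multiple of the spectral gap. Finally, we find two exact thresholds for Laplacians with spectrum in a sector of half-angle $\theta$. One communicated variable suffices if and only if $\theta=0$, and a network-independent stepsize exists for the test functions if and only if $\theta\le\pi/4$.

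## 1 Introduction

A network of $n$ agents is to solve the problem

$$\underset{x\in\mathbb R^d}{\text{minimize}}\quad f(x):=\frac1n\sum_{i=1}^n f_i(x),$$

where only agent $i$ has access to $\nabla f_i$, and information travels only along the edges of the network.

Several works have looked for a structure shared by the algorithms for this problem. Jakovetić [1] unified two of them. The work [2] gave a canonical form with two states per agent and showed that one state is not enough. Han [3] built algorithms from an optimization method and two first-order consensus estimators. Van Scoy and Lessard [4] then showed that a linear time-invariant (LTI) algorithm decomposes into an optimization method and a second-order estimator. Their theorem concerns fixed networks, and the signal between its two blocks can be unbounded. Their converse assumes minimum-phase components and covers only quadratics with a common small curvature. They left open whether the two components can be designed independently.

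Later work has not settled this question. Carnevale, Mimmo and Notarstefano [5] distribute a centralized method by running it more slowly than a consensus scheme. Miller et al. [6] factor first-order methods through an internal model, and Tian, Chai and Xu [7] compute exact rates for two algorithms on undirected graphs. On undirected graphs, NIDS [8] has a network-independent stepsize. On directed graphs, particular methods are known to fail [9, 10], but we know of no stepsize obstruction that applies to all LTI algorithms.

Our results strengthen the decomposition of [4] in three ways.

1. **It is exact.** It is necessary and sufficient on any class of balanced networks, fixed or time-varying, with no condition on zeros. On mixing networks, every algorithm also has Han's form, in which the signals between the blocks converge (Theorem 1).
2. **The converse holds beyond the test functions.** Any method combined with any second-order estimator handles smooth nonconvex objectives under an explicit stepsize bound (Theorem 2). For strongly convex objectives, a suitable estimator lets a convergent gradient method keep its centralized stepsize (Theorem 3).
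3. **The components cannot be decoupled on directed networks.** No LTI algorithm has a stepsize that works for all directed networks and all small curvatures. The stepsize must shrink at least as fast as the spectral gap (Theorem 4). Theorem 5 gives the exact spectral angle at which the obstruction appears, and the exact number of variables an estimator must transmit.

The third item is the main contribution.

**Notation.** Agents are indexed by subscripts and time by superscripts, and bold symbols collect all agents. We write $\Pi:=\frac1n\mathbf 1\mathbf 1^{\mathsf T}$ and identify an LTI system with its transfer function. The running sum is $\Sigma:=z/(z-1)$, and $\Delta:=\Sigma^{-1}$. For a polynomial $P$, $\operatorname{ord}P$ is the least total degree of its monomials.

**Assumption.** Transfer functions are real and rational. Algorithms treat each coordinate of $\mathbb R^d$ separately and identically, so the definitions are stated for $d=1$.

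## 2 Preliminaries

The definitions below are those of [4], stated for a given class of networks and extended to time-varying ones.

A causal linear operator $\mathbf T$ is *stable* if its impulse response satisfies $\|\mathbf T(t,t_0)\|\le Cr^{t-t_0}$ for some $C$ and $r<1$. For a proper transfer function, this means that all poles lie in the open unit disk. Sums and products of stable operators are stable. If $\mathbf T$ is stable, so is $(I-\varepsilon\mathbf T)^{-1}$ for small $\varepsilon$, by a Neumann series in the norm $\sum_k\bar r^{-k}\sup_t\|\mathbf T(t+k,t)\|$ with $r<\bar r<1$.

We test a system by starting it from rest at an arbitrary time $t_0$. Its response *settles* at a value if the error is at most $Cr^{t-t_0}$, with $C$ and $r<1$ independent of $t_0$. In the time-invariant case, settling is the same as converging.

### 2.1 Optimization

**Definition 1.** A proper scalar system $G_{\rm opt}$ is an *optimization method* if its impulse response converges and, for all small $\varepsilon>0$ and all $y^\star$, the loop $y=G_{\rm opt}u$, $u=\varepsilon(y-y^\star)$ converges to $y^\star$.

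**Lemma 1.** *$G_{\rm opt}$ is an optimization method if and only if $G_{\rm opt}=\Sigma K$ with $K$ stable and $\alpha:=-K(1)>0$.*

**Proof.** The impulse response converges exactly when $K=\Delta G_{\rm opt}$ is stable. The closed-loop map $-\varepsilon G_{\rm opt}/(1-\varepsilon G_{\rm opt})$ equals one at $z=1$ exactly when $K(1)\ne0$. For small $\varepsilon$, its poles are then close to those of $G_{\rm opt}$, and the pole near one is $1+\varepsilon K(1)+O(\varepsilon^2)$. ∎

### 2.2 Consensus

A *network* is a bounded sequence $L=(L^t)$ of $n\times n$ graph Laplacians, $n\ge2$, that are balanced: $L^t\Pi=\Pi L^t=0$. We call it

- *fixed* if $L^t$ is constant;
- *normalized* if every $I-L^t$ is doubly stochastic;
- *mixing* if the iteration $\mathbf x^{t+1}=(I-\frac12L^t)\mathbf x^t$ settles at the initial mean.

A fixed, normalized, strongly connected network is mixing. Throughout, $\mathcal L$ is a nonempty class of networks, possibly of different sizes.

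A *system with $m$ channels* is a proper $(1+m)\times(1+m)$ transfer matrix $G$ whose lower right $m\times m$ block $G^{22}$ is nilpotent at $z=\infty$. Agent $i$ runs

$$\begin{bmatrix}y_i\\ \zeta_i\end{bmatrix}=\begin{bmatrix}G^{11}&G^{12}\\G^{21}&G^{22}\end{bmatrix}\begin{bmatrix}w_i\\ v_i\end{bmatrix},\qquad v_i^t=\sum_jL^t_{ij}\zeta_j^t .$$

Nilpotency includes the case $G^{22}(\infty)=0$ of [4], and also allows any fixed number of communication rounds per iteration. In a series connection, the numbers of channels add.

Let $\mathbf G_L$ be the map from $\mathbf w$ to $\mathbf y$. Since the network is balanced, $\mathbf G_L$ commutes with $\Pi$ and

$$\mathbf G_L=G^{11}\Pi+\mathbf G^\perp,\qquad \mathbf G^\perp:=\mathbf G_L(I-\Pi). \tag{1}$$

On a fixed network, $\mathbf G_L$ acts on an eigenvector with eigenvalue $\lambda$ as

$$G_\lambda:=G^{11}+\lambda G^{12}(I-\lambda G^{22})^{-1}G^{21}.$$

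**Definition 2.** $G$ is a *consensus estimator of order $\ell$ on $\mathcal L$* if, on each $L\in\mathcal L$, all outputs settle at the mean of the inputs whenever the inputs are polynomials in $t-t_0$ of degree less than $\ell$ with constant mean.

**Lemma 2.** *This holds if and only if $G^{11}$ is stable, $G^{11}(1)=1$, and $\mathbf G^\perp\Sigma^\ell$ is stable for each $L\in\mathcal L$.*

**Proof.** The test inputs are spanned by a step in the direction $\mathbf 1$ and by $\Sigma^j$, $1\le j\le\ell$, applied to impulses orthogonal to $\mathbf 1$. By (1), the step gives the conditions on $G^{11}$, and the other inputs give stability of each $\mathbf G^\perp\Sigma^j$. The case $j=\ell$ implies the others because $\Delta$ is stable. ∎

### 2.3 Distributed optimization

A system $H$ is run on an optimization problem by closing the loop $\mathbf y=\mathbf H_L\mathbf u$ with $u_i=\varepsilon\nabla f_i(y_i)$. The *gain* $\varepsilon>0$ scales the stepsize. The *test problem* has $f_i(y)=\frac12(y-y_i^\star)^2$. We say that $H$ *solves* it if the loop is well-posed and, for every $\mathbf y^\star$, all $y_i$ settle at the mean of $\mathbf y^\star$.

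**Definition 3.** $H$ is a *distributed optimization algorithm on $\mathcal L$* if, on each $L\in\mathcal L$, every impulse response of $\mathbf H_L$ settles at a multiple of $\mathbf 1$, and $H$ solves the test problem for all sufficiently small $\varepsilon>0$. How small $\varepsilon$ must be may depend on $L$.

**Lemma 3.** *This holds if and only if $H^{11}$ is an optimization method and $\mathbf H^\perp\Sigma$ is stable for each $L\in\mathcal L$.*

**Proof.** By (1), both tests split into a mean part and a disagreement part. The mean part is Definition 1 for $H^{11}$. For the disagreement, the impulse test says that $\mathbf H^\perp$ is stable. Given this, the test problem is solved for small $\varepsilon$ exactly when $(I-\varepsilon\mathbf H^\perp)^{-1}\mathbf H^\perp\Sigma$ is stable. As $I-\varepsilon\mathbf H^\perp$ and its inverse are stable, this is equivalent to stability of $\mathbf H^\perp\Sigma$. That condition in turn implies stability of $\mathbf H^\perp=(\mathbf H^\perp\Sigma)\Delta$. ∎

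## 3 Universal decomposition

We begin with the exact form of the decomposition.

**Theorem 1.** *For a system $H$ with $m$ channels and any class $\mathcal L$, the following are equivalent.*

*(a) $H$ is a distributed optimization algorithm on $\mathcal L$.*

*(b) There are an optimization method $G_{\rm opt}$ and a second-order estimator $G_{\rm con}$ on $\mathcal L$ such that*

$$H=G_{\rm con}\begin{bmatrix}G_{\rm opt}&0\\0&I_m\end{bmatrix}.\tag{2}$$

*If all networks in $\mathcal L$ are mixing, these are also equivalent to:*

*(c) There are an optimization method $G_{\rm opt}$ and first-order estimators $G_1,G_2$ on $\mathcal L$ such that $\mathbf H_L=\mathbf G_{1,L}\,G_{\rm opt}\,\mathbf G_{2,L}$ for all $L\in\mathcal L$.*

*In (c), the two estimators need at most $m+2$ channels in total.*

**Proof.** Assume (a), and write $H^{11}=\Sigma K$ with $K(1)=-\alpha$. Take the proximal point method $G_{\rm opt}=-\alpha\Sigma$. Its inverse is proper, so (2) defines a system $G_{\rm con}$ with $G_{\rm con}^{22}=H^{22}$. We have $G_{\rm con}^{11}=-K/\alpha$ and $\mathbf G_{\rm con}^\perp\Sigma^2=-\mathbf H^\perp\Sigma/\alpha$, so Lemmas 2 and 3 give (b).

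Assume (b), with $G_{\rm opt}=\Sigma K$. Then $H^{11}=\Sigma\,G_{\rm con}^{11}K$ is an optimization method, and $\mathbf H^\perp\Sigma=(\mathbf G_{\rm con}^\perp\Sigma^2)K$ is stable. This gives (a). Part (c) is proved in Section 3.1. ∎

**Remark 1.** The strictly causal case of [4] is also recovered. Let the networks be fixed, and let $H^{11}$ and $H^{21}H^{12}$ be strictly proper. If $H^{21}$ is not strictly proper, then $H^{12}$ is, and we replace $(H^{12},H^{21})$ by $(zH^{12},z^{-1}H^{21})$, which leaves $\mathbf H_L$ unchanged. The first column of $H$ is now strictly proper, so the proof works with gradient descent, $G_{\rm opt}=-\alpha/(z-1)$.

We next show that every combination (2) converges on much more than the test problem. The argument is a small-gain estimate in the style of [11], combined with the standard descent inequality for inexact gradients.

Let $\|\mathbf x^t\|^2:=\frac1n\sum_i|x_i^t|^2$ and, for $0<\rho\le1$, let $\|\mathbf x\|_\rho^2:=\sum_t\rho^{-2t}\|\mathbf x^t\|^2$. With $\alpha$ the constant of $H^{11}$ from Lemma 1, define

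$$\mathbf R:=\mathbf H_L+\frac{\alpha}{z-1}\Pi,\qquad g_1:=\|\mathbf R\|_\rho,\qquad g_2:=\rho^{-1}\|\mathbf H^\perp\Sigma\|_\rho,$$

using induced norms. By Lemma 3, $g_1$ and $g_2$ are bounded for $\rho$ near one. We allow an initial point $x^0$ and a transient $\mathbf b$ with $\|\mathbf b\|_\rho<\infty$, so the iterates satisfy $\mathbf y=\varepsilon\mathbf H_L\nabla\mathbf f(\mathbf y)+\mathbf 1x^0+\mathbf b$.

**Theorem 2.** *Let $H$ combine any optimization method with any second-order estimator on $\{L\}$. Suppose that each $\nabla f_i$ is 1-Lipschitz, $f^\star:=\inf f>-\infty$, and $|\nabla f|^2\ge2\mu(f-f^\star)$ for some $\mu\ge0$. If*

$$\varepsilon\max\{\alpha,\ g_1,\ \sqrt{\alpha g_2}\}\le\tfrac13\qquad\text{and}\qquad\rho^2\ge1-\varepsilon\alpha\mu,$$

*then, for all $i$ and $j$,*

$$\sum_t\rho^{-2t}\big(|\nabla f(y_i^t)|^2+|y_i^t-y_j^t|^2\big)<\infty .$$

*If $\rho<1$, all agents converge to a common minimizer with error $O(\rho^t)$.*

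The case $\mu=0$, $\rho=1$ covers all smooth nonconvex problems with $f$ bounded below.

**Proof.** The instantaneous loop gain is at most $\varepsilon g_1<1$, so the iterates are well defined. Let $\mathbf g=\nabla\mathbf f(\mathbf y)$ have mean $\bar g$. Put $a=\varepsilon\alpha$, $x^{t+1}=x^t-a\bar g^t$, and $\mathbf p=\nabla\mathbf f(\mathbf 1x)$. The error $\mathbf e:=\mathbf y-\mathbf 1x=\varepsilon\mathbf R\mathbf g+\mathbf b$ satisfies

$$\mathbf e=\varepsilon\mathbf R\big(\mathbf 1\bar g+(I-\Pi)(\mathbf g-\mathbf p)\big)+\varepsilon(\mathbf H^\perp\Sigma)\Delta\mathbf p+\mathbf b .$$

Smoothness gives $\|\mathbf g^t-\mathbf p^t\|\le\|\mathbf e^t\|$ and $\|\mathbf p^{t+1}-\mathbf p^t\|\le a|\bar g^t|$. Truncate all weighted norms at a time $T$, and let $C$ denote constants independent of $T$. By causality,

$$\|\mathbf e\|_\rho\le\tfrac13\big(\|\bar g\|_\rho+\|\mathbf e\|_\rho\big)+\tfrac19\|\bar g\|_\rho+C,\qquad\text{so}\qquad\|\mathbf e\|_\rho\le\tfrac23\|\bar g\|_\rho+C.\tag{3}$$

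Smoothness of $f$ also gives

$$f(x^{t+1})\le f(x^t)-\tfrac a2|\nabla f(x^t)|^2-\tfrac{a(1-a)}2|\bar g^t|^2+\tfrac a2|\bar g^t-\nabla f(x^t)|^2 .$$

Since $|\bar g^t-\nabla f(x^t)|\le\|\mathbf e^t\|$, the gap $\delta^t=f(x^t)-f^\star$ obeys

$$\delta^{t+1}\le\rho^2\delta^t-\tfrac a3|\bar g^t|^2+\tfrac a2\|\mathbf e^t\|^2 .$$

Multiplying by $\rho^{-2t}$, summing, and using (3) yields $\frac13\|\bar g\|_\rho^2\le C+\frac12(\frac23\|\bar g\|_\rho+C)^2$. As $\frac29<\frac13$, both $\|\bar g\|_\rho$ and $\|\mathbf e\|_\rho$ are bounded in $T$, which proves the first claim.

If $\rho<1$, then $\mu>0$ and the increments of $x^t$ are $O(\rho^t)$. The limit is a stationary point, hence a minimizer. ∎

Theorem 2 adapts the stepsize to the network. The next result leaves the method untouched and tunes the estimator. It uses a proportional-integral coupling, as in [12], and its proof treats the integral term as inexact dual ascent.

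Let $\mathcal F$ be a class of $\mu$-strongly convex functions, $\mu>0$, with 1-Lipschitz gradients, closed under the addition of linear functions. Let $G_{\rm opt}$ be a strictly proper optimization method with minimal realization $\xi^{t+1}=\mathsf A\xi^t+\mathsf Bu^t$, $y^t=\mathsf C\xi^t$. Choose $\nu$ with $\mathsf A\nu=\nu$ and $\mathsf C\nu=1$. The method *converges uniformly on $\mathcal F$* if there are $c$ and $r<1$ such that, for each $\varphi\in\mathcal F$ with minimizer $x_\varphi$, the loop $u=\nabla\varphi(y)$ satisfies $|\xi^t-\nu x_\varphi|\le cr^t|\xi^0-\nu x_\varphi|$.

**Theorem 3.** *Suppose that $G_{\rm opt}$ converges uniformly on $\mathcal F$, and let*

$$G_{\rm con}=\begin{bmatrix}1&J\\1&J\end{bmatrix},\qquad J=\Big(\eta+\frac{\eta^3}{z-1}\Big)G_{\rm opt}.$$

*There is $\bar\eta>0$, depending only on $G_{\rm opt}$ and $\mathcal F$, with the following property. For $0<\eta\le\bar\eta$, the combination (2) with gain one converges to the minimizer of $f$ for all $f_i\in\mathcal F$, on every fixed, normalized, strongly connected network. On each such network, $G_{\rm con}$ is a second-order estimator for all sufficiently small $\eta$.*

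**Proof.** Let $\eta\le1$. With $\mathbf v=L\mathbf y$, the iteration is

$$\mathbf y=G_{\rm opt}\big(\nabla\mathbf f(\mathbf y)+\mathbf q+\eta\mathbf v\big),\qquad\mathbf q^{t+1}=\mathbf q^t+\eta^3\mathbf v^t,\qquad\mathbf q^0=0 .$$

Let $x_i^t$ minimize $f_i+\langle q_i^t,\cdot\rangle$, and put $\tilde\xi_i=\xi_i-\nu x_i$ and $\mathbf e=\mathbf y-\mathbf x$, so that $e_i=\mathsf C\tilde\xi_i$.

Choose $k$ with $cr^k\le\frac12$. On the interval $[t,t+k]$, compare agent $i$ with the centralized method applied to $f_i+\langle q_i^t,\cdot\rangle$ from the same state. The update is Lipschitz, and $x_i$ is a $1/\mu$-Lipschitz function of $q_i$. Hence

$$|\tilde\xi_i^{t+k}|\le\tfrac12|\tilde\xi_i^t|+c'\eta\sum_{j=0}^{k-1}|v_i^{t+j}|.$$

In the $\ell_2$ norm truncated at any time, it follows that

$$\|\mathbf e\|\le C_0+C_1\eta\|\mathbf v\|,\tag{4}$$

where $C_0$ does not depend on the truncation time and $C_1$ depends only on $G_{\rm opt}$ and $\mathcal F$.

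Let $V(\mathbf q)=-\frac1n\sum_i\min_x(f_i(x)+\langle q_i,x\rangle)$. In the inner product associated with our norm, its gradient is $-\mathbf x$ and is $1/\mu$-Lipschitz. Since $\mathbf q^t$ has zero mean, $V(\mathbf q^t)\ge-f^\star$. Also, $\|I-L\|\le1$ gives $\langle\mathbf y^t,\mathbf v^t\rangle\ge\frac12\|\mathbf v^t\|^2$. Therefore

$$V(\mathbf q^{t+1})\le V(\mathbf q^t)-\eta^3\Big[\Big(\frac12-\frac{\eta^3}{2\mu}\Big)\|\mathbf v^t\|^2-\|\mathbf e^t\|\,\|\mathbf v^t\|\Big].$$

If $C_1\eta+\eta^3/(2\mu)\le\frac14$, summing and using (4) shows that $\mathbf v$ and $\mathbf e$ are square summable. By connectivity, the disagreement of $\mathbf x^t$ tends to zero. Since $\sum_i\nabla f_i(x_i^t)=0$, strong convexity shows that $\mathbf x^t$ and $\mathbf y^t$ tend to the minimizer.

For the last claim, put $s=z-1$ and $G_{\rm opt}=-\phi(s)/s$, where $\phi(0)=\alpha$. Orthogonally to $\mathbf 1$, the estimator is $s^2\big(s^2I+\phi(s)(\eta s+\eta^3)L\big)^{-1}$. As $\eta\to0$, each nonzero eigenvalue $\lambda$ contributes poles near the stable poles of $\phi$, together with $s=-\alpha\lambda\eta(1+o(1))$ and $s=-\eta^2(1+o(1))$. These are stable because $\operatorname{Re}\lambda>0$, so Lemma 2 applies. ∎

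### 3.1 Factoring the consensus estimator

In (2), the method integrates local gradients that need not vanish at the optimum, so its output can be unbounded. Van Scoy and Lessard avoid this when the estimator factors within its own channels. With two more channels, a factorization always exists.

**Proof of Theorem 1(c).** If (c) holds with $G_{\rm opt}=\Sigma K$, then $H^{11}=\Sigma\,G_1^{11}KG_2^{11}$ and $\mathbf H^\perp\Sigma=(\mathbf G_1^\perp\Sigma)K(\mathbf G_2^\perp\Sigma)$. Lemma 3 gives (a).

Conversely, assume (a), and define the one-channel systems

$$E=\begin{bmatrix}1&\frac{-1}{2(z-1)}\\1&\frac{-1}{2(z-1)}\end{bmatrix},\qquad F=\begin{bmatrix}1&\frac1{2(z-1)}\\1&0\end{bmatrix}.$$

Then $\mathbf F_L=I+\frac12\Sigma z^{-1}L=\mathbf E_L^{-1}$. The step response of $\mathbf E_L$ obeys $\mathbf y^{t+1}=(I-\frac12L^t)\mathbf y^t$, so $E$ is a first-order estimator on mixing networks.

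Take $G_2=E$ and $G_{\rm opt}=-\alpha\Sigma$. Let $G_1$ be the series connection with $\mathbf G_{1,L}=\mathbf H_L\mathbf F_LG_{\rm opt}^{-1}$, which has $m+1$ channels. The product in (c) equals $\mathbf H_L$. Moreover, $G_1^{11}=H^{11}/G_{\rm opt}$ is stable and equals one at $z=1$, and

$$\mathbf G_1^\perp\Sigma=-\tfrac1\alpha\Big(\mathbf H^\perp+\tfrac12(\mathbf H^\perp\Sigma)z^{-1}L\Big)$$

is stable. Hence $G_1$ is a first-order estimator. ∎

Suppose that $\mathbf u^t$ converges exponentially to a vector with zero mean, as in Theorem 2 with $\rho<1$. In the form (c), the input to the method is $G_2^{11}\Pi\mathbf u+(\mathbf G_2^\perp\Sigma)\Delta\mathbf u$. This decays exponentially, so the output of the method converges.

### 3.2 Limits of decoupling

We now ask whether one estimator and one stepsize can serve all networks. All networks in this section are fixed.

Fix a weight $h\in(0,\frac14]$. For $k\ge3$ and $p\ge0$, the *directed torus* $T_{k,p}$ has agents $\mathbb Z_k\times\mathbb Z_k\times\mathbb Z_{k+p}$ and Laplacian $h\sum_{j=1}^3(I-S_j)$, where $S_j$ is the cyclic shift in coordinate $j$. This matrix is normal, with eigenvalues

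$$\lambda=h\sum_{j=1}^3(1-e^{\mathrm i\omega_j}),\qquad\omega_1,\omega_2\in\tfrac{2\pi}k\mathbb Z,\quad\omega_3\in\tfrac{2\pi}{k+p}\mathbb Z.$$

Over all tori, these eigenvalues are dense in the disk $|\lambda-3h|\le3h$. For fixed $p$, the *spectral gap* $\gamma:=1-\|I-L-\Pi\|$ is $\Theta(k^{-2})$, because

$$1-|1-\lambda|^2=2h(1-3h)\sum_j(1-\cos\omega_j)+2h^2\sum_{j<l}\big(1-\cos(\omega_j-\omega_l)\big).$$

**Theorem 4.** *Suppose that, on each directed torus, $H$ solves the test problem for all sufficiently small gains. (This includes every distributed optimization algorithm on the tori.) Then there are $p$, $k_0$ and $C$ such that, for all $k\ge k_0$ and every gain*

$$\varepsilon\ge C\,\gamma(T_{k,p}),$$

*the test problem on $T_{k,p}$ is ill-posed or has an exponentially growing solution.*

There is no restriction on the number of states, channels, or communication rounds of $H$.

The proof rests on a property of polynomials in two variables. It is a sector version of the local theory of stable polynomials developed for products of half-planes in [13], and is related to the departure-angle rule for root loci. Let

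$$\mathcal S(\theta,r):=\{\lambda:\ 0<|\lambda|<r,\ |\arg\lambda|\le\theta\}.$$

**Lemma 4.** *Let $P(s,\lambda)$ be a polynomial with $P(0,\cdot)\not\equiv0$ and no zeros with $\operatorname{Re}s>0$ and $\lambda\in\mathcal S(\theta,r)$.*

*(i) If $P(\cdot,0)\not\equiv0$, then $\operatorname{ord}P(0,\cdot)\ge\frac12\operatorname{ord}P(\cdot,0)$. If also $\theta>0$, the factor $\frac12$ can be dropped.*

*(ii) If $\theta>\pi/4$, then $\operatorname{ord}P=\operatorname{ord}P(0,\cdot)$.*

**Proof.** By the Weierstrass and Puiseux theorems [14, Ch. 2], near the origin

$$P=U\,\lambda^e\prod_{j=1}^k\big(s-s_j(\lambda)\big),\qquad s_j(\lambda)=c_j\lambda^{r_j}(1+o(1)).$$

Here $U$ is analytic with $U(0,0)\ne0$, the $r_j$ are positive rationals, and $c_j\neq0$ because $P(0,\cdot)\not\equiv0$. If $r_j$ has denominator $q$ in lowest terms, all $q$ determinations of $c_j\lambda^{r_j}$ occur as leading terms of roots.

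Each leading term must have nonpositive real part throughout the sector. This is impossible for $q\ge3$. For $q=2$, the two determinations are opposite, so they are imaginary throughout the sector, which forces $\theta=0$. For $q=1$, the argument of $c_j\lambda^{r_j}$ sweeps an interval of length $2\theta r_j$, so $2\theta r_j\le\pi$.

Thus $r_j\ge\frac12$ always, $r_j\ge1$ if $\theta>0$, and $r_j=1$ if $\theta>\pi/4$. Now $\operatorname{ord}P(0,\cdot)=e+\sum_jr_j$. In (i), $e=0$ and $\operatorname{ord}P(\cdot,0)=k$. In (ii), $|P|=O\big((|s|+|\lambda|)^{e+k}\big)$ near the origin, so $\operatorname{ord}P\ge e+k=\operatorname{ord}P(0,\cdot)$. The reverse inequality is trivial. ∎

**Remark 2.** A root $c_j\lambda^{r_j}$ enters the right half-plane for some value of $\arg\lambda$. The stability conditions in [4, Lemma 3], which are stated for all small complex $\lambda\ne0$, must therefore be restricted to eigenvalues of admissible Laplacians. This is why our definitions refer to a class of networks.

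For a system $H$ with $m$ channels, write

$$H_\lambda(1+s)=-\frac{N(s,\lambda)}{D(s,\lambda)}$$

with coprime polynomials $N$ and $D$. The denominator $D$ divides the product of $\det(I-\lambda H^{22})$ with a nonzero polynomial in $s$, and this determinant equals one at $s=\infty$. Hence $\deg_\lambda D\le m$, and $D(\cdot,\lambda)\not\equiv0$ for every $\lambda$.

Call $\lambda$ *generic* if $N(\cdot,\lambda)$ and $D(\cdot,\lambda)$ have no common root. By coprimeness, all but finitely many $\lambda$ are generic. Along an eigenvector, the test problem has the closed-loop map

$$\frac{\varepsilon N}{D+\varepsilon N}.\tag{5}$$

At a generic eigenvalue, a root of $D+\varepsilon N$ with $\operatorname{Re}s>0$ is therefore a pole outside the unit circle. The real or imaginary part of the eigenvector then gives an exponentially growing solution.

We use Hurwitz's theorem in the following form: a coefficientwise limit of polynomials of bounded degree with no zeros in $\operatorname{Re}s>0$ either has no zeros there or is identically zero.

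**Lemma 5.** *Let the eigenvalues of the networks in $\mathcal L$ be dense in $\mathcal S(\theta,r)$, with $\theta>\pi/4$. Suppose that, on each of these networks, $H$ solves the test problem for all sufficiently small gains. Then $s$ divides $N$, and*

$$\operatorname{ord}N<\operatorname{ord}D=\operatorname{ord}D(0,\cdot)=:M<\infty .$$

**Proof.** At a generic nonzero eigenvalue, (5) is stable and vanishes at $s=0$. So $N(0,\lambda)=0$ and $D(0,\lambda)\ne0$. There are infinitely many such $\lambda$, so $s$ divides $N$.

Apply Hurwitz's theorem first as $\varepsilon\to0$, and then as generic eigenvalues approach an arbitrary point of the sector. This shows that $D$ satisfies the hypothesis of Lemma 4. Therefore $\operatorname{ord}D=M\ge\operatorname{ord}D(\cdot,0)$.

At $\lambda=0$, the map (5) must equal one at $s=0$, so $N/D$ has a pole there. Thus $\operatorname{ord}N\le\operatorname{ord}N(\cdot,0)<\operatorname{ord}D(\cdot,0)\le M$. ∎

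Lemma 5 already shows the conflict. For fixed $\varepsilon$, the polynomial $D+\varepsilon N$ has order less than $M$, while its restriction to $s=0$ has order $M$. Lemma 4(ii) forbids this for a stable loop. To obtain the bound $C\gamma$, we apply the same idea after rescaling.

**Proof of Theorem 4.** Lemma 5 applies with $\theta=\pi/3$. Since $\gamma=\Theta(k^{-2})$ for fixed $p$, it suffices to prove the claim with $C/k^2$ in place of $C\gamma$.

Suppose it fails. Then for each $p\ge2$ there are $k\ge p^2$ and $\varepsilon\ge p^3/k^2$ for which the test problem on $T_{k,p}$ is well-posed and has no exponentially growing solution. Put $\tau=p^2/k^2$. As $p\to\infty$, we have $\tau\to0$ and $\varepsilon/\tau\to\infty$.

*Step 1: the eigenvalues divided by $\tau$ fill a sector.* Given real $x$ and $y$, choose integers $l_j$, depending on $p$, with

$$l_1+l_2+l_3=0,\qquad\frac{2\pi}p(l_1,l_2,l_3)\to\Big(y-\frac x2,\ -y-\frac x2,\ x\Big).$$

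Take $\omega_j=2\pi l_j/k$ for $j=1,2$, and $\omega_3=2\pi l_3/(k+p)$. Then $\omega_j=O(\sqrt\tau)$ and

$$\sum_j\omega_j=-\frac{2\pi l_3\,p}{k(k+p)}=-\tau(x+o(1)),\qquad\sum_j\omega_j^2=\tau\big(2y^2+\tfrac32x^2+o(1)\big).$$

The corresponding eigenvalue $\lambda_p$ satisfies $\lambda_p/\tau\to h(y^2+\frac34x^2+\mathrm ix)$. These limits fill a parabolic region that contains $\mathcal S(\pi/3,r)$ for small $r$.

If the limit is nonzero, then $\lambda_p$ is nonzero and tends to zero, so it is generic for large $p$. Thus $(D+\varepsilon N)(\cdot,\lambda_p)$ has no root with positive real part.

*Step 2: choosing the scale of $s$.* Write $N=\sum n_{ab}s^a\lambda^b$, where all terms have $a\ge1$. Call a monomial *low* if $a+b<M$, and *high* otherwise. By Lemma 5, $N$ has a low monomial. Define

$$A(\sigma)=\varepsilon\sum_{\rm low}|n_{ab}|\sigma^a\tau^b,\qquad B(\sigma)=\tau^M+\varepsilon\sum_{\rm high}|n_{ab}|\sigma^a\tau^b .$$

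We have $A(0)=0<B(0)$. For each fixed $\delta\in(0,1]$,

$$\frac{B(\delta\tau)}{A(\delta\tau)}=O\Big(\frac{(1+\varepsilon)\tau^M}{\varepsilon\tau^{M-1}}\Big)=O\Big(\frac\tau\varepsilon+\tau\Big)\to0 .$$

So for large $p$, the equation $A(\sigma)=B(\sigma)$ has a least positive solution $\sigma$, and $\sigma/\tau\to0$.

By Lemma 5, $\tau^{-M}D(\sigma s,\tau\lambda)\to d_M\lambda^M$ coefficientwise, with $d_M\ne0$. Along a subsequence, we therefore have a polynomial limit

$$\frac{(D+\varepsilon N)(\sigma s,\tau\lambda)}{A(\sigma)}\to P(s,\lambda).$$

The only term of $D$ that can survive is $\lambda^M$, and this monomial does not occur in $N$. Since $A(\sigma)=B(\sigma)$, the limit $P$ contains at least one low monomial and at least one high monomial.

*Step 3: the limit contradicts Lemma 4.* Let $s^a\lambda^b$ be a low monomial of $P$, and $s^{a'}\lambda^{b'}$ a high one. We claim that $a'<a$. Otherwise $a'\ge a\ge1$, so both come from $\varepsilon N$. The ratio of the high coefficient to the low one is then a constant times

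$$(\sigma/\tau)^{a'-a}\,\tau^{a'+b'-a-b}\to0,$$

and the high monomial could not survive.

Let $a_0$ be the least exponent of $s$ in $P$, and put $Q=P/s^{a_0}$. By the claim, all monomials of $P$ with exponent $a_0$ are high. Hence

$$\operatorname{ord}Q(0,\cdot)\ge M-a_0>\operatorname{ord}Q.\tag{6}$$

Shrink $r$ so that $Q(0,\lambda)\ne0$ on $\mathcal S(\pi/3,r)$. For $\lambda$ in this sector, Step 1 shows that $P(\cdot,\lambda)$ is the limit of the polynomials $(D+\varepsilon N)(\sigma\,\cdot,\lambda_p)/A(\sigma)$, which have no zeros in the right half-plane. By Hurwitz's theorem, $Q(\cdot,\lambda)$ has none either. Lemma 4(ii) now contradicts (6). ∎

**Remark 3.** Let $H$ be a distributed optimization algorithm on the tori, and take quadratics with common Hessian $\operatorname{diag}(1,\mu)$, where $0<\mu\le1$. Convergence of the first coordinate on $T_{k,p}$ forces $\varepsilon<C\gamma$. The mean of the second coordinate then has the pole $1-\alpha\varepsilon\mu+O(\varepsilon^2\mu^2)$. So no choice of gain gives a linear rate better than $1-C'\gamma\mu$.

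**Remark 4.** The same proof gives a single torus, with Laplacian $L_0$, such that $H$ fails on $\tau L_0$ for all small $\tau$ and all $\varepsilon\ge C\tau$. One replaces Step 1 by the density of the spectra of large tori.

On this family the order $\tau$ cannot be improved. DIGing [11] with unit stepsize has $\mathbf H^\perp=-s(sI+\tau L_0)^{-2}(I-\Pi)$. On the unit circle and orthogonally to $\mathbf 1$, the inverse $(sI+\tau L_0)^{-1}$ is $O(1/\tau)$, and $s$ times this inverse is $O(1)$. Thus $g_1=O(\tau^{-1})$ and $g_2=O(\tau^{-2})$ at $\rho=1$, and Theorem 2 gives convergence for $\varepsilon\le c\tau$.

We can also locate the obstruction exactly. For $0\le\theta<\pi/2$, let $\mathcal L_\theta$ consist of the fixed, normalized, strongly connected networks whose nonzero eigenvalues satisfy $|\arg\lambda|\le\theta$. The undirected ones all belong to $\mathcal L_0$.

**Theorem 5.**

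*(i) The least number of channels of an estimator of order $\ell$ on $\mathcal L_\theta$ is $\lceil\ell/2\rceil$ if $\theta=0$, and $\ell$ if $\theta>0$. It is also $\ell$ on the directed tori. In particular, a one-channel distributed optimization algorithm on $\mathcal L_\theta$ exists if and only if $\theta=0$.*

*(ii) There is a distributed optimization algorithm on $\mathcal L_\theta$ that solves the test problem on all of $\mathcal L_\theta$ with one common gain if and only if $\theta\le\pi/4$.*

**Proof.** We first show that every point of $\mathcal S(\theta,r)$, for small $r$, is an eigenvalue of a network in $\mathcal L_\theta$. On a cycle of $n$ agents with shift $S$, the Laplacian $a(I-S)+b(I-S^{\mathsf T})$ has eigenvalues

$$(a+b)(1-\cos\omega)+\mathrm i(b-a)\sin\omega,\qquad\omega\in\tfrac{2\pi}n\mathbb Z .$$

The largest $|\arg\lambda|$ occurs at $\omega=\pm2\pi/n$. As $a,b\ge0$ vary, the eigenvalue at $\omega=2\pi/n$ covers the cone of half-angle $\pi/2-\pi/n$. It suffices to take $n$ large.

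(i) Write an estimator of order $\ell$ with $m$ channels as $-N/D$, as above. By Lemma 2, at each generic nonzero eigenvalue, $D$ has no root with $|1+s|\ge1$, and $s^\ell$ divides $N$. Hence $s^\ell$ divides $N$ as a polynomial in two variables, and Lemma 4 applies to $D$. For the tori, this uses Hurwitz's theorem and density.

Since $G^{11}(1)=1$, we have $\operatorname{ord}D(\cdot,0)\ge\ell$. Lemma 4(i) and $m\ge\operatorname{ord}D(0,\cdot)$ give the lower bounds.

For the upper bounds, orders add under series connection on fixed networks, so $\ell$ copies of $E$ suffice. When $\theta=0$, use copies of the one-channel second-order estimator of EXTRA [15], for which

$$G_\lambda=\frac{(z-1)^2}{z^2+(\lambda-2)z+1-\lambda/2}.$$

Its denominator is stable for $0<\lambda\le2$ by the Jury criterion. The statement about algorithms follows from Theorem 1, which preserves the number of channels.

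(ii) Let $\theta>\pi/4$, and suppose that a gain $\varepsilon$ works on all of $\mathcal L_\theta$. After shrinking $r$ to exclude nongeneric points, $P=D+\varepsilon N$ satisfies the hypothesis of Lemma 4. But Lemma 5 gives $\operatorname{ord}P<M=\operatorname{ord}P(0,\cdot)$, a contradiction.

For $\theta\le\pi/4$, take DIGing with unit stepsize and Laplacian $L/5$. This is gradient descent in series with two first-order estimators. We show that every $\varepsilon\in(0,\frac14]$ works.

The mean has the pole $1-\varepsilon$. The disagreement vanishes at $s=0$, and its poles solve $(s+\lambda)^2+\varepsilon s=0$, where $\lambda$ is now a nonzero eigenvalue of $L/5$. Thus $|\lambda|\le\frac25$ and $|\arg\lambda|\le\frac\pi4$. The poles are stable at $\varepsilon=0$, so it suffices to exclude poles on the unit circle.

The value $s=0$ is not a root. By conjugation, we may assume $s=e^{\mathrm i\omega}-1$ with $0<\omega\le\pi$. With $\varrho^2=2\sin(\omega/2)$, a root requires

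$$\lambda=\varrho^2e^{\mathrm i(\omega-\pi)/2}\pm\sqrt\varepsilon\,\varrho\,e^{\mathrm i(\omega-\pi)/4}.$$

If $\omega\ge\pi/3$, then $\varrho\ge1$ and $|\lambda|\ge\varrho(\varrho-\frac12)\ge\frac12$, which is too large. If $\omega<\pi/3$, then $\varrho<1$ and $\sin(\omega/4)\le\varrho^2/2$, so

$$\operatorname{Im}(e^{\mathrm i\pi/4}\lambda)=\varrho^2\sin\Big(\frac\omega2-\frac\pi4\Big)\pm\sqrt\varepsilon\,\varrho\sin\frac\omega4\le\varrho^2\Big(\frac14-\sin\frac\pi{12}\Big)<0 .$$

This places $\lambda$ outside the sector. ∎

### 3.3 Decomposition of known algorithms

**Algorithms with two channels.** As computed in [4], DIGing [11], $\mathcal{AB}$ [16] and AugDGM [17] combine gradient descent with two factors, each equal to $s/(s+\lambda)$ or $s(1-\lambda)/(s+\lambda)$. They are therefore distributed optimization algorithms on all directed tori. Theorem 5 shows that their second channel is necessary. Theorem 4 shows that no LTI modification of them removes the dependence of the stepsize on the network.

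**Algorithms with one channel.** The estimators listed in [4] for EXTRA [15], Exact Diffusion [10] and SVL [18] have the form

$$G_\lambda=\frac{s^2(1-c\lambda)}{s^2+\lambda(\beta_1s+\beta_0)}=\frac{s(s+\lambda/2)}{s^2+\lambda(\beta_1s+\beta_0)}\cdot\frac{s(1-c\lambda)}{s+\lambda/2},$$

with the following parameters, where $\beta$ is a tuning parameter of SVL.

| Algorithm | $c$ | $\beta_1$ | $\beta_0$ |
|---|---|---|---|
| EXTRA | $0$ | $1$ | $1/2$ |
| Exact Diffusion | $1/2$ | $1$ | $1/2$ |
| SVL | $1$ | $1+\beta$ | $\beta$ |

Each factor can be written as $(1+\lambda X)/(1+\lambda Y)$ with $X$ proper and $Y$ strictly proper, so it is realized by the one-channel system $\begin{bmatrix}1&X-Y\\1&-Y\end{bmatrix}$. Both factors are first-order estimators on every fixed mixing network on which $G_\lambda$ is stable.

These algorithms do not factor within their single channel [4], but they take Han's form with one more. By Theorem 5, no fixed choice of their parameters is valid on $\mathcal L_\theta$ for any $\theta>0$.

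## 4 Perspectives

**What a designer must know.** View $\varepsilon$ as the curvature of the test functions. For each fixed, normalized, strongly connected network, some algorithm handles all $\varepsilon\in(0,1]$, by Theorem 2. For each $\mu>0$, some algorithm handles all $\varepsilon\in[\mu,1]$ on all such networks, by Theorem 3. No LTI algorithm handles all $\varepsilon\in(0,1]$ on all such networks, by Theorem 4. An LTI design for directed networks therefore needs information about the network or a lower bound on the curvature, and either one is enough.

**Scope.** Theorem 4 concerns a fixed system in which only the gain is tuned. It does not cover adaptive algorithms, or algorithms whose filters or number of communication rounds change with the network. The positive part of Theorem 5(ii) concerns the test functions. We have not determined the threshold angle for convex objectives with different Hessians. Theorem 5 shows that it is at most $\pi/4$.
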